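# Counting Rightmost Occurrence Lists: Optimized Pattern Discovery without a Bound on Pattern Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mining algorithms for labeled ordered trees, such as FREQT and OPTT, grow a pattern by rightmost expansion and maintain the list of its rightmost occurrences. We ask how many different lists a collection of documents can produce. For collections with $N$ nodes and depth at most $h$, where $2\le h\le N$, we show that the maximum is $2^{\Theta(\sqrt{N(h+\log N)})}$. Consequently, a miner that merges patterns by their lists finds an optimal pattern of unbounded size in $2^{O(\sqrt{N(h+\log N)})}$ time and space. Under the Exponential Time Hypothesis (ETH), the exponent of this running time is optimal up to a constant factor for every efficiently computable depth bound $2\le h(N)\le N/\log^3N$ with $h(N+1)\le 2h(N)$, even with five labels. The construction for depth two also yields tight bounds for arbitrarily many strings of total length $N$. Their minimal subsequence automaton has $2^{\Theta(\sqrt{N\log N})}$ states in the worst case over six letters. Under ETH, $\sqrt{N\log N}$ is also the optimal order of the exponent for their longest common subsequence over five letters.

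## 1 Introduction

Semi-structured documents are commonly modeled by labeled ordered trees, and a basic mining task is to find a tree pattern that separates interesting documents from the others. Abe, Kawasoe, Asai, Arimura and Arikawa [1] gave the algorithm OPTT for this task, building on the frequent tree miner FREQT [4]. In this paper, we study a combinatorial question about the data structure that these algorithms share.

### Occurrence Lists

Both algorithms grow a pattern $T$ one rightmost leaf at a time. Of all the matchings of $T$ into the data, they retain only the set $RMO(T)$ of nodes to which the rightmost leaf can be mapped. This list determines which documents are matched, and it determines the list of each expansion of $T$.

Many patterns may share a list. A tree of depth two with $N$ distinctly labeled nodes contains at least $2^{N-1}$ patterns, but has only $N$ nonempty lists. We therefore ask: *how many different rightmost occurrence lists can a collection with $N$ nodes have?*

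### Optimized Pattern Discovery

In optimized pattern discovery, the documents are marked positive or negative, and we seek a pattern whose split of the documents has minimum impurity. For patterns of size at most $k$ and data of branching $b$, OPTT runs in $O(k^{k+1}b^kN)$ time [1]. For unbounded $k$, the same paper shows that maximum agreement is hard to approximate, both at depth three and at branching two. Enumerating the patterns then takes $2^{\Theta(N)}$ time in the worst case. Counting the lists shows how much of this work is avoidable.

### Main Results

Logarithms are binary. Put
$$E(N,h)=\sqrt{N(h+\log N)}.$$

In Section 3, we show that a collection with $N$ nodes and depth at most $h$ has $2^{O(E(N,h))}$ lists, whatever its alphabet and branching (Theorem 1). Adding a dictionary to the breadth-first version of OPTT then solves the problem exactly within this bound (Theorem 2). The bound is subexponential whenever $h=o(N)$.

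In Section 4, we show that the count is tight up to the constant in the exponent for all $2\le h\le N$. The lower bound applies to any incrementally updatable summary that determines the matched documents (Theorem 3). Under ETH, the running time is tight in the same sense for $2\le h(N)\le N/\log^3N$, subject to mild regularity conditions on $h(N)$ (Theorem 4). In particular, the two hard cases of [1] behave very differently:

| Documents | Upper bound | Lower bound under ETH |
|---|---|---|
| any fixed depth $h\ge2$ | $2^{O(\sqrt{N\log N})}$ | $2^{\Omega(\sqrt{N\log N})}$ |
| branching at most two | $2^{O(N)}$ | $2^{\Omega(N/\log^{3/2}N)}$ |

Theorem 5 gives the consequences for strings. Section 5 concludes.

### Related Works

Rightmost expansion is due to Asai *et al.* [4] and, independently, Zaki [17]. Merging search branches with equal occurrence information is a known technique. For example, CloSpan [16] uses it for sequences. Our contribution is to determine its worst-case power for ordered trees.

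If all documents are paths, the lists are the end-position sets of substrings, and their number is linear [7]. At depth two, they correspond to states of the subsequence automaton [5, 9]. The closest earlier counting result is that of Troníček and Shinohara [15], who showed that this automaton has $\Theta(n^k)$ states in the worst case for a fixed number $k$ of strings of length $n$. To maximize the size for a given total length, the number of strings must grow.

The longest common subsequence and consistent subsequence problems are NP-hard [13, 11]. Under ETH, Maier's quadratic-size reduction [13] excludes $2^{o(\sqrt N)}$ time for the former. Abboud, Backurs and Vassilevska Williams [2] excluded $O(n^{k-\varepsilon})$ time for fixed $k$ under the strong form of ETH. Komoto, Kurita and Ono [18] recently studied output-sensitive enumeration of closed and maximal frequent trees of small height. We know of no earlier tight bound in terms of total size for the problems treated here.

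Our reduction for depth two uses the detecting families of Lindström [12]. The idea of using them to save a logarithmic factor in an ETH lower bound, and the accompanying grouping of variables and constraints, come from Bonamy *et al.* [8]. The new ingredient is a string of linear length, over a fixed alphabet, that performs one weighing. Encoding Boolean conditions by subtree containment, as we do for binary trees, is also an established method; see [3] for unordered trees.

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

A *forest* is a possibly empty sequence of labeled ordered trees. We write $\ell(F)$ for the tree with root label $\ell$ whose children carry the trees of $F$. A string is regarded as a forest of single nodes. The *depth* of a tree is the number of nodes on a longest root-to-leaf path. A tree is *binary* if every node has at most two children.

Let $D$ be a collection of trees, called *documents*, with $N\ge2$ nodes in total. Let $D_v$ be the subtree consisting of a node $v$ and all its descendants. A *pattern* is a tree over the labels occurring in $D$. A *matching* of a pattern into a document is a one-to-one map of nodes that preserves labels, the parent-child relation, and the left-to-right order of siblings. Siblings need not remain adjacent, and the root may be mapped to any node.

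For forests, we write $F\preceq G$ if there is such a map that sends roots to roots, in order. We call it an *embedding*. For strings, $\preceq$ is the subsequence relation. Put $Occ(T)=\{v: T\preceq D_v\}$.

Let $d(T)$ be the number of nodes on the rightmost branch of $T$. Let $RMO(T)$ be the set of images of the rightmost leaf under all matchings into documents of $D$. For $0\le p<d(S)$, the *$(p,\ell)$-expansion* of $S$ adds a leaf labeled $\ell$ as the last child of the $p$-th parent of the rightmost leaf. Here the $0$-th parent of a node is the node itself. Every nonempty pattern arises from a single node by expansions.

**Lemma 1 (Asai *et al.* [4]; see also [1]).** *Let $T$ be the $(p,\ell)$-expansion of $S$. If $p=0$, then $RMO(T)$ consists of the children labeled $\ell$ of the nodes in $RMO(S)$. If $p\ge1$, it consists of the younger siblings labeled $\ell$ of their $(p-1)$-th parents.*

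### 2.2 Optimized Pattern Discovery

A *sample* is a collection whose documents are marked positive or negative. A pattern $T$ splits it into matched and unmatched documents. For an impurity function $\psi$, we use the usual objective
$$Obj^\psi(T)=\sum_S |S|\,\psi(\text{fraction of positive documents in }S),$$
where $S$ ranges over the nonempty parts of the split. An *optimal* pattern minimizes this value.

For the algorithm, we assume only that the values of two splits can be compared in polynomial time. For the lower bounds, we assume that $\psi(0)=\psi(1)=0$ and $\psi>0$ on $(0,1)$. Classification error, entropy and the Gini index satisfy both assumptions. A pattern is *perfect* if it matches exactly the positive documents.

### 2.3 Tools for Lower Bounds

ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$ time algorithm. A *constraint* is a triple of literals on distinct variables. It is satisfied when exactly one literal is true. A *sparse instance* is a set of constraints in which each variable occurs at most four times.

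**Lemma 2 (standard).** *Under ETH, for some $\delta>0$, satisfiability of sparse instances with $n$ variables cannot be decided in $O(2^{\delta n})$ time.*

*Proof.* By the sparsification lemma [10] and Tovey's reduction [14], this holds for 3-SAT with at most four occurrences of each variable. Replace each clause $l_1\vee l_2\vee l_3$ by the constraints $(\neg l_1,y_1,y_2)$, $(y_2,l_2,y_3)$ and $(y_3,y_4,\neg l_3)$, with fresh variables $y_i$. These can be satisfied by a choice of the $y_i$ exactly when the clause is true. □

**Lemma 3 (as in [8]).** *For every integer $w\ge1$, the $n$ variables of a sparse instance can be partitioned in polynomial time into at most $n/w+9$ groups of size at most $w$, so that no constraint has two variables in one group.*

*Proof.* Each variable shares a constraint with at most eight others. Color the variables greedily with nine colors, and cut each color class into groups. □

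**Lemma 4 (Lindström [12]; see [8, Theorem 8]).** *For a set $V$ of size $q\ge2$, one can construct in polynomial time a family of $O(q/\log q)$ subsets $S\subseteq V$ such that the sums $\sum_{x\in S}f(x)$ determine every function $f:V\to\{0,1,2,3\}$.*

Such a family is called *detecting*.

## 3 Mining Algorithms

Fig. 1 shows the algorithm. The *key* of a pattern $T$ is the pair $(RMO(T),d(T))$.

> **Algorithm Merge-OPTT**
>
> *Input:* A sample $D$, an impurity function $\psi$, and a size bound $1\le k\le\infty$.
>
> *Output:* A smallest pattern among the optimal patterns of size at most $k$.
>
> 1. Evaluate the empty pattern, which matches every document. Put all single-node patterns into a FIFO queue, and their keys into a dictionary.
> 2. While the queue is nonempty, remove its first pattern $S$ and do the following.
>    - Evaluate $S$ from $RMO(S)$.
>    - If $RMO(S)\ne\emptyset$ and $|S|<k$, compute the key of every expansion $T$ of $S$ by Lemma 1. Whenever the key is new, record it and append $T$ to the queue.
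> 3. Return the first evaluated pattern of minimum value.

**Fig. 1.** Breadth-first rightmost expansion with merging

### 3.1 Merging Occurrence Lists

**Lemma 5.** *For every nonempty pattern $T$ of size at most $k$, the algorithm evaluates a pattern $T'$ with $|T'|\le|T|$ and $RMO(T')=RMO(T)$. If this list is nonempty, $T'$ can be chosen to have the same key as $T$.*

*Proof.* We use induction on $|T|$. Single nodes are evaluated. Let $T$ be an expansion of $S$, and let $S'$ be given by the induction hypothesis. If $RMO(S)$ is empty, take $T'=S'$.

Otherwise $S'$ has the same key as $S$, and $|S'|<k$. The algorithm applies the same expansion to $S'$. By Lemma 1, the result has the key of $T$. Either it enters the queue, or a pattern with that key entered earlier. Since patterns are generated in nondecreasing order of size, the claim follows. □

### 3.2 Theoretical Analysis: The Number of Occurrence Lists

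Few patterns fit into small subtrees, and few nodes have large subtrees. However, a list also records a position among the children of each node with a large subtree. Recording all these positions separately would give only the exponent $\sqrt{Nh\log N}$. The proof below shows that most of them have a short common description.

**Theorem 1.** *A collection with $N$ nodes and depth at most $h$ has $2^{O(E(N,h))}$ distinct rightmost occurrence lists.*

*Proof.* Let $t=\lceil E(N,h)\rceil$.

*Heavy nodes.* Call $v$ *heavy* if $|D_v|>t$. Heavy nodes on the same level have disjoint subtrees, so the number $H$ of heavy nodes is at most $hN/t$.

The *load* of a heavy node is the total size of the subtrees at its non-heavy children. A heavy node is *special* if it has load at least $t$ or at least two heavy children. The other heavy nodes are *plain*.

The loads count disjoint sets of nodes, so at most $N/t$ heavy nodes have load at least $t$. These include all leaves of the forest formed by the heavy nodes. That forest has no more branching nodes than leaves. Hence there are at most $2N/t$ special nodes, and every plain node has exactly one heavy child.

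*Small forests.* A *run* is a single subtree $D_v$ or a sequence of subtrees at consecutive siblings. A forest is *small* if it has at most one node or embeds into a run with at most $t$ nodes. For each starting node, it suffices to consider the longest such run. An embedded forest is determined by its image. Thus the number $s$ of small forests is at most $N2^t+N+1$.

*Describing a list.* Let $T$ be a pattern that is not small and has a nonempty list. Let $r_1,\dots,r_d$ be its rightmost branch, and let $T_i$ be its subtree at $r_i$. Since $T_1$ is not small and $T_d$ is small, there is an $i<d$ such that $T_i$ is not small and $T_{i+1}$ is small. Write
$$T_i=\ell(F\,T_{i+1}).$$

Let $A$ be the set of images of $r_i$ under all matchings of $T$. Every node of $A$ is heavy, because $T_i$ is not small. For a data node $v$, let $e_F(v)$ be the least $j\ge0$ such that $F$ embeds into the forest at the first $j$ children of $v$. Put $e_F(v)=\infty$ if there is no such $j$.

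We claim that $x\in RMO(T)$ if and only if, for some $v\in A$ and $j>e_F(v)$, an embedding of $T_{i+1}$ at the $j$-th child of $v$ sends its rightmost leaf to $x$. Necessity follows by restricting a matching of $T$. For sufficiency, take a matching that sends $r_i$ to $v$. It sends all nodes outside $T_i$ to nodes outside $D_v$. We may therefore replace its restriction to $F$ and $T_{i+1}$ by the indicated embeddings.

Consequently, $RMO(T)$ is determined by $T_{i+1}$ and the pair $(A,e_F|_A)$. There are at most $s$ choices for $T_{i+1}$. We count the pairs in two cases.

*Case 1: all nodes of $A$ are special.* Each special node is either absent from $A$ or has a value in $\{0,\dots,N-1\}$. There are at most $(N+1)^{2N/t}$ pairs.

*Case 2: $A$ contains a plain node $v$.* Fix an embedding of $F$ into the forest at the children of $v$. It gives a decomposition $F=F'CF''$, where $F'$ is mapped to the left of the heavy child and $F''$ to its right. The part $C$ is empty or is the single tree mapped to the heavy child. Both $F'$ and $F''$ are small, since the load of $v$ is less than $t$.

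The function $e_F$, on all nodes of $D$, is determined by the sequence of sets $Occ(X)$ for the trees $X$ of $F$. Either $C$ is small, or $Occ(C)$ is a set of heavy nodes. Hence there are at most $s^2(s+2^H)$ possibilities for $e_F$. There are at most $2^H$ possibilities for $A$.

Including the empty list and the small patterns, the number of lists is at most
$$1+s+s\left((N+1)^{2N/t}+2^Hs^2(s+2^H)\right).$$
Its logarithm is $O(t+N(h+\log N)/t)=O(E(N,h))$. □

**Theorem 2.** *On a sample with $N$ nodes and depth at most $h$, Merge-OPTT returns a smallest optimal pattern of size at most $k$ in $2^{O(E(N,h))}$ time and space. This holds for every $k$, including $k=\infty$.*

*Proof.* The list of a pattern determines its split, so correctness follows from Lemma 5. Every generated pattern has depth at most $h+1$. Thus each list belongs to at most $h+1$ keys. Each key is processed once, in time polynomial in $N$. Apply Theorem 1. □

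## 4 Lower Bounds

All trees in this section use the five labels $0,1,\mathsf a,\mathsf b,\#$. Two patterns of the same unlabeled shape are *separated* in $D$ if some sequence of expansions, applied to both, produces patterns that match different sets of documents.

By Lemma 1, separated patterns have different lists. They must also differ in any other summary that determines the matched documents and can be updated from $D$ and $(p,\ell)$ alone.

**Theorem 3.** *For all sufficiently large $N$ and all $2\le h\le N$, some collection with at most $N$ nodes, depth at most $h$ and five labels has $2^{\Omega(E(N,h))}$ pairwise separated patterns.*

**Theorem 4.** *Assume ETH. There is an $\varepsilon>0$ with the following property. Let $h(N)$ be an integer function, computable in time polynomial in $N$, such that $2\le h(N)\le N/\log^3N$ and $h(N+1)\le2h(N)$ for all large $N$. No algorithm decides in $O(2^{\varepsilon E(N,h(N))})$ time whether a sample with $N$ nodes, depth at most $h(N)$ and five labels has a perfect pattern. The same holds for deciding whether $\min_T Obj^\psi(T)=0$. If $h(N)\ge8\log N$ for all large $N$, both statements hold even for binary trees.*

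Taking $h(N)=2$ and $h(N)=\lfloor N/\log^3N\rfloor$ gives the lower bounds in the table of Section 1.

**Theorem 5.** *Consider sets of arbitrarily many strings of total length at most $N$.*

1. *Over any alphabet with at least six letters, the minimal deterministic automaton accepting the words that are subsequences of at least one string has $2^{\Theta(\sqrt{N\log N})}$ states in the worst case.*
2. *A longest common subsequence can be found in $2^{O(\sqrt{N\log N})}$ time. Under ETH, for some $\varepsilon>0$, its length cannot be computed in $O(2^{\varepsilon\sqrt{N\log N}})$ time, even over five letters.*

We give the constructions in Sections 4.1 and 4.2, and derive the theorems in Section 4.3.

### 4.1 Theoretical Analysis: The Case of Bounded Depth

Let $\Sigma=\{0,1,\mathsf a,\mathsf b\}$ and $\beta=\{0,1\}$. A *program* is a sequence of subsets of $\Sigma$, in which a letter stands for its singleton. Powers denote repetition.

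A program runs on a word $W$ with a head that starts at the first letter. For each set in turn, the head consumes its current letter if that letter belongs to the set, and otherwise stays. The program *accepts* $W$ if the whole word is consumed.

Fix a separator, either $\#$ or $\#\#$. The *code* $\overline W$ of a word puts the separator after each letter. The code $\overline Y$ of a program writes the letters of each set, in the order $0,1,\mathsf a,\mathsf b$, followed by the separator.

**Lemma 6.** *$\overline W\preceq\overline Y$ if and only if $Y$ accepts $W$.*

*Proof.* Greedy matching from the left decides the subsequence relation. Suppose it has reached the code of a letter $z$ of $W$ and the code of a set $A$ of $Y$. If $z\in A$, the code of $A$ consumes exactly $z$ and its separator. Otherwise it consumes nothing. □

Let $q\ge2$, $g=q^2$ and $K=3q+1$. Consider $q^3$ variables arranged in $g$ groups of size $q$. An assignment $\alpha$ gives bit strings $B_1,\dots,B_g$ of length $q$. Let $c_i=\mathsf a$ for even $i$ and $c_i=\mathsf b$ for odd $i$, and put
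$$W(\alpha)=c_0^K\,B_1\,c_1^K\,B_2\cdots B_g\,c_g^K.$$
This word has length $O(q^3)$.

A set $C$ of at most $3q$ literals is *spread* if no two of them belong to the same group. Let $C(\alpha)$ be the number of its literals that are true under $\alpha$. The next lemma computes this number in the position of the head.

**Lemma 7.** *For every spread set $C$, one can construct in polynomial time a program $Y_C$ of length $O(q^3)$ such that, for all $\alpha$ and all $j,r\ge0$,*
$$Y_C\,c_g^{\,r}\text{ accepts }W(\alpha)\,c_g^{\,j}\quad\Longleftrightarrow\quad 1+C(\alpha)+j\le r.$$

*Proof.* For $1\le s\le K$, say that the head is in state $(i,s)$ if it is in the displayed block $c_i^K$ and exactly $s$ letters of that block remain. Put
$$Y_C=c_0^{K-1}Z_1\cdots Z_g.$$
The initial part leads to state $(0,1)$.

If $C$ has no literal in group $i$, let $Z_i$ consist of $q+K$ copies of the set $\Sigma$. It takes $(i-1,s)$ to $(i,s)$.

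Otherwise, suppose that the literal concerns the $p$-th bit of $B_i$ and is false when this bit equals $z$. Let
$$Z_i=\left(c_{i-1}\ \beta^{p-1}\ z\ \beta^{q-p}\ c_i\ \beta\right)^{K-1}.$$
Call the $K-1$ repetitions *rounds*, and start from $(i-1,s)$ with $s\le K-1$.

- Each of the first $s-1$ rounds consumes one letter $c_{i-1}$ and nothing else.
- Round $s$ consumes the last $c_{i-1}$. If the literal is false, it then consumes $B_i$ and one letter $c_i$. If the literal is true, the head stalls once at the set $z$, so one bit remains when the set $c_i$ is processed. The final $\beta$ consumes that bit, and no $c_i$ is consumed.
- Each of the remaining $K-1-s$ rounds consumes one letter $c_i$ and nothing else.

The resulting state is $(i,s)$ if the literal is false, and $(i,s+1)$ if it is true. The condition $s\le K-1$ always holds, since at most $3q-1$ literals were processed earlier.

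Thus $Y_C$ ends in state $(g,1+C(\alpha))$, which proves the equivalence. Its length is at most $K+g(q+K)+3q(K-1)(q+3)=O(q^3)$. □

**Lemma 8.** *For every $q\ge2$, some collection of depth two with $O(q^6/\log q)$ nodes has $2^{q^3}$ pairwise separated patterns.*

*Proof.* Divide the groups into $q$ batches of $q$ groups. For each batch and each $p$, take the $p$-th variables of its groups. This partitions the variables into $q^2$ spread sets of size $q$. Choose a detecting family on each. Together they form a family $\mathcal C$ of $O(q^3/\log q)$ spread sets whose values $C(\alpha)$ determine $\alpha$.

Use the separator $\#$. Take the documents $\#(\overline{Y_Cc_g^K})$ for $C\in\mathcal C$, and the patterns $\#(\overline{W(\alpha)})$.

For distinct assignments $\alpha,\alpha'$, we may assume that $C(\alpha)<C(\alpha')$ for some $C\in\mathcal C$. Append the code of $c_g^{K-1-C(\alpha)}$ to the children of both patterns. This is the same sequence of expansions for both. By Lemmas 6 and 7, only the first resulting pattern matches the document of $C$. □

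**Lemma 9.** *From a sparse instance with $n$ variables, one can construct in polynomial time:*

1. *a sample of depth two with $O(n^2/\log n)$ nodes that has a perfect pattern if and only if the instance is satisfiable;*
2. *an integer $L$ and strings over five letters, of total length $O(n^2/\log n)$, that have a common subsequence of length at least $L$ if and only if the instance is satisfiable.*

*Proof.* Let $q\ge2$ be least with $n/q+9\le q^2$, so that $q^3=\Theta(n)$. By Lemma 3, after adding unused variables, we have $q^2$ groups of size $q$, and every constraint meets three groups.

*Checking the constraints.* A *bundle* is a set of $q$ constraints whose $3q$ variables lie in distinct groups. Fewer than $q$ constraints touch fewer than $3q$ groups, and these groups meet fewer than $12q^2$ constraints. We can therefore remove bundles greedily until fewer than $12q^2$ constraints remain.

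Let $\mathcal S$ consist of the sets of a detecting family on each bundle, together with the singletons of the remaining constraints. Then $|\mathcal S|=O(n/\log n)$. For $S\in\mathcal S$, let $C_S$ be the set of its $3|S|$ literals, and let $\neg C_S$ be the set of their negations. Both sets are spread.

Apply Lemma 4 to the function that gives the number of true literals in each constraint. It shows that $\alpha$ satisfies the instance if and only if $C_S(\alpha)=|S|$ for all $S\in\mathcal S$. By Lemma 7, this holds if and only if $W(\alpha)$ is accepted by all the programs
$$Y_{C_S}\,c_g^{|S|+1}\quad\text{and}\quad Y_{\neg C_S}\,c_g^{2|S|+1}\qquad(S\in\mathcal S).$$
Call their codes the *test strings*. Their total length is $O(n^2/\log n)$.

It remains to force a solution to encode an assignment. Let $m=|W(\alpha)|$. For $1\le i\le m$, let $X_i=01$ if position $i$ of $W(\alpha)$ holds a variable. Otherwise let $X_i$ be the fixed letter at that position. Let $P$ consist of $X_1,\dots,X_m$, each followed by the separator. Obtain $P'$ by reversing each $X_i$. Every $\overline{W(\alpha)}$ is a subsequence of both.

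*Part 1.* Use the separator $\#$, and put
$$Q=\Big(\prod_{i=1}^{m-1}X_iX_{i+1}\#\Big)X_m,\qquad Q'=\Big(\prod_{i=1}^{m-1}\#X_iX_{i+1}\#\Big)\#.$$
Neither string contains any $\overline{W(\alpha)}$. Indeed, $Q$ has only $m-1$ separators. In $Q'$, greedy matching consumes one letter and its separator in each factor of the product, and then fails at the last letter.

Conversely, let $y$ be a subsequence of $P$ and $P'$, but of neither $Q$ nor $Q'$. Deleting any one separator from $P$ leaves a subsequence of $Q$. Hence $y$ has all $m$ separators. Comparing $P$ with $P'$ gives $y=y_1\#\cdots y_m\#$, where each $y_i$ is empty or is one letter of $X_i$.

Suppose that $y_j$ is empty. In $Q'$, each factor $i<j$ can take $y_i\#$. If $j<m$, factor $j$ can take $\#y_{j+1}\#$, and each factor $i>j$ can take $y_{i+1}\#$. If $j=m$, the final $\#$ completes the embedding. This contradicts $y\not\preceq Q'$. Hence $y=\overline{W(\alpha)}$ for some $\alpha$.

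The positive documents are $\#(P)$, $\#(P')$ and $\#(X)$ for all test strings $X$. The negative documents are $\#(Q)$ and $\#(Q')$. A pattern with at most one node that matches $\#(P)$ also matches $\#(Q)$. Every larger pattern matching $\#(P)$ has the form $\#(y)$ and must be matched root to root. Thus the perfect patterns are exactly the trees $\#(\overline{W(\alpha)})$ for satisfying assignments $\alpha$.

*Part 2.* Use the separator $\#\#$. Take $P$, $P'$ and the test strings, and put $L=3m$.

Let $y$ be a common subsequence of $P$ and $P'$. Fix an embedding into $P$, and let $e$ be the number of strings $X_i$ from which it takes two letters. Then $y$ has at most $m+e$ letters other than $\#$, and at least $e$ occurrences of $01$ as consecutive letters.

In an embedding into $P'$, each such occurrence skips a whole separator, and different occurrences skip different separators. Therefore
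$$|y|\le m+e+2(m-e)=3m-e.$$
If $|y|\ge3m$, then $e=0$, and $y$ takes every separator and one letter from each $X_i$. Hence $y=\overline{W(\alpha)}$ for some $\alpha$. The test strings contain this word exactly when $\alpha$ is satisfying. □

### 4.2 Theoretical Analysis: The Case of Bounded Branching

In a deep document, a pattern can slide along a path. We use each position on the path to perform a different test.

Let $\lambda$ be a power of two, and let $A_1,\dots,A_\lambda$ be bit strings of length at most two. Define the binary tree $\Phi(A_1,\dots,A_\lambda)$, called a *frame*, by $\Phi(A_1)=\#(A_1)$ and
$$\Phi(A_1,\dots,A_\lambda)=\mathsf b\Big(\#\big(\Phi(A_1,\dots,A_{\lambda/2})\ \Phi(A_{\lambda/2+1},\dots,A_\lambda)\big)\Big).$$
It has at most $5\lambda-2$ nodes and depth at most $2\log\lambda+2$. By induction, a frame embeds into another frame of the same width $\lambda$ if and only if each entry embeds into the corresponding entry.

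Let $U$ be the frame with all entries $01$, and $U'$ the frame with all entries $10$. Write $U[p\leftarrow A]$ for $U$ with its $p$-th entry replaced by $A$. For $y\in\{0,1\}^\lambda$, write $\Phi(y)$ for the frame whose entries are the bits of $y$.

For trees $X_1,\dots,X_d$ without the label $\mathsf a$, define the *comb* with these *rows* by
$$\Gamma(X_1,\dots,X_d)=\mathsf a(X_1\ \mathsf a(X_2\ \cdots\ \mathsf a(X_d)\cdots)).$$
The nodes labeled $\mathsf a$ form its *spine*. A matching must send a spine to consecutive spine nodes. Thus $\Gamma(X_1,\dots,X_d)$ matches $\Gamma(Y_1,\dots,Y_{d'})$ if and only if some *shift* $0\le j\le d'-d$ satisfies $X_i\preceq Y_{i+j}$ for all $i$.

Let $M(X)$ be the comb with $2d-1$ rows whose middle row is $X$ and whose other rows are $U$.

**Lemma 10.** *For every $d\ge1$ and every power of two $\lambda$, some collection of binary trees, with at most $10d\lambda^2$ nodes and depth at most $2d+2\log\lambda+1$, has $2^{d\lambda}$ pairwise separated patterns.*

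*Proof.* For $1\le p\le\lambda$, document $p$ is $M(U[p\leftarrow0])$ with an additional leaf $0$ as the last child of its last spine node. The size and depth bounds follow from those for frames. The patterns are all combs $\Gamma(\Phi(y_1),\dots,\Phi(y_d))$ with $y_i\in\{0,1\}^\lambda$.

Fix $1\le i\le d$. To the last spine node of a pattern, attach on the right a path of $i-1$ nodes labeled $\mathsf a$ followed by a leaf $0$. This is the same sequence of expansions for every pattern.

The new leaf has a parent labeled $\mathsf a$, so it must map to the additional leaf of a document. This forces the shift $d-i$, which aligns row $i$ with the middle row. Hence the expanded pattern matches document $p$ if and only if the $p$-th bit of $y_i$ is $0$. □

Next we encode a disjunction in one row.

**Lemma 11.** *Let $\tau\le\lambda$ be powers of two. Let $C$ be a disjunction with one literal on each of the first $\tau$ bits of $y\in\{0,1\}^\lambda$, and at most one literal on another bit. One can construct a binary tree $G(C)$, without the label $\mathsf a$, such that $\Phi(y)\preceq G(C)$ if and only if $y$ satisfies $C$. It has $O(\lambda+\tau\log\tau)$ nodes and depth $2\log\lambda+2$.*

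*Proof.* We define $G$ recursively for every nonempty disjunction on distinct bits. For width one, take $\#(z)$, where $z$ is the satisfying bit. For larger width, let $C_L$ and $C_R$ be the parts of $C$ in the two halves. With $U$ denoting the frame of half width, put
$$G(C)=\begin{cases}
\mathsf b(\#(G(C_L)\ U))&\text{if }C_R\text{ is empty},\\
\mathsf b(\#(U\ G(C_R)))&\text{if }C_L\text{ is empty},\\
\mathsf b\big(\#(G(C_L)\ U)\ \ \#(U\ G(C_R))\big)&\text{otherwise}.
\end{cases}$$
The root of $\Phi(y)$ has one child, which in the third case may map to either child of the root of $G(C)$. Correctness and the depth bound follow by induction.

Compared with the full frame $U$, each use of the third case on an interval of width $w$ adds at most $5w$ nodes. Such intervals within the first $\tau$ positions have total width $\tau\log\tau$. There is at most one other such interval, namely the one that splits the additional bit from the first $\tau$ bits. □

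**Lemma 12.** *Let $\tau\ge2$ and $\lambda$ be powers of two with $\tau\log\tau\le\lambda/2$, and let $18\le d<2^\tau$. From a sparse instance with $n\le d\lambda/4$ variables, one can construct, in time polynomial in $d\lambda$, a sample of binary trees that has a perfect pattern if and only if the instance is satisfiable. The sample has $O(d\lambda^2)$ nodes and depth at most $2d+2\log\lambda+1$.*

*Proof.* Lemma 3 with $w=\lambda/2$ gives at most $d/2+9\le d$ groups. Assign the variables of group $i$ to distinct positions in the second half of row $i$.

Call $\Gamma(\Phi(y_1),\dots,\Phi(y_d))$ *valid* if the first $\tau$ bits of each $y_i$, its *tag*, spell $i$ in binary. A valid pattern encodes an assignment, and every assignment is encoded by some valid pattern.

*Forcing validity.* Let $U_i$ be $U$ with its first $\tau$ entries replaced by the bits of $i$. Take the positive documents
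$$\Gamma(U_1,\dots,U_d)\quad\text{and}\quad\Gamma(U',\dots,U'),$$
both with $d$ rows. For each $1\le p\le\lambda$, take the negative document $M(U[p\leftarrow\epsilon])$, where $\epsilon$ is the empty string.

A valid pattern matches both positive documents. It matches none of these negative documents, since every shift aligns one of its rows with the middle row.

Conversely, let $T$ be perfect for these documents, and identify it with its image in the first positive document. Suppose that it contains no leaf of entry $p$ in row $i$. Then it matches $M(U[p\leftarrow\epsilon])$, by aligning row $i$ with the middle row. So $T$ contains a leaf of every entry in every row.

Since $T$ is connected and $d\ge2$, it is a comb of $d$ frames with nonempty entries and correct tags. The second positive document excludes the entry $01$. Thus $T$ is valid.

*Scheduling the constraints.* Each constraint forbids five assignments to its three variables. Call these partial assignments *violations*. There are $O(n)$ violations, and each concerns three distinct rows.

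Put $e=\lfloor d/3\rfloor$, and divide the violations into $O(\lambda)$ batches of size at most $\lceil e/10\rceil$. For each batch we build one negative comb with $d+e-1$ rows. Its possible shifts are $0,\dots,e-1$.

Process the violations of the batch in turn. To a violation on rows $i_1,i_2,i_3$, assign an unused shift $j$ for which document rows $i_1+j,i_2+j,i_3+j$ are unreserved, and reserve these rows. If $r$ violations have already been placed, at most $r$ shifts are used and at most $9r$ conflict with reserved rows. Since $10r<e$, a suitable shift exists.

If this violation gives value $z$ to bit $p$ of row $i$, put
$$G(\text{“the tag differs from }i\text{, or bit }p\text{ equals }z\text{”})$$
into document row $i+j$. This is a disjunction of the form allowed in Lemma 11.

Next, for each unused shift $j$, choose $1\le i\le d$ such that row $i+j$ is unreserved. Reserve it, and put
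$$G(\text{“the tag differs from }i\text{”})$$
there. Such a row exists, because fewer than $3e\le d$ rows are reserved. Fill all remaining rows with $U$.

*Correctness.* Consider a valid pattern at shift $j'$. A test placed in row $i+j$ for a different shift $j$ either meets no pattern row or meets row $i+j-j'\ne i$. In the latter case, the tag satisfies the test. Therefore only the tests placed for $j'$ matter.

An unused shift always fails. A shift assigned to a violation succeeds exactly when the encoded assignment contains that violation. Hence a valid pattern avoids all the new negative documents if and only if its assignment is satisfying.

There are $O(\lambda)$ documents. Each has at most $2d-1$ rows, and each row has $O(\lambda)$ nodes by Lemma 11. The size and depth bounds follow. □

### 4.3 Proofs of the Theorems

*Proof of Theorem 3.* If $h<8\log N$, then $E(N,h)\le3\sqrt{N\log N}$. Apply Lemma 8 with $q^3=\Theta(\sqrt{N\log N})$, choosing the constant small enough that there are at most $N$ nodes.

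If $h\ge8\log N$, let $d=\lfloor h/10\rfloor$, and let $\lambda$ be the largest power of two with $10d\lambda^2\le N$. The collection of Lemma 10 has depth at most $h/5+\log N+1\le h$. Moreover, $d\lambda=\Omega(\sqrt{Nh})=\Omega(E(N,h))$. □

*Proof of Theorem 4.* We first show that, for some absolute constant $c>0$, all large $N$, and all $2\le h\le N/\log^3N$, a sparse instance with $n\le cE(N,h)$ variables reduces in time polynomial in $N$ to a sample with fewer than $N$ nodes and depth at most $h$.

If $h<8\log N$, then $n\le3c\sqrt{N\log N}$. Lemma 9 gives $O(c^2N)$ nodes, which suffices for small $c$.

Otherwise, let $d=\lfloor h/4\rfloor$, and let $\tau$ be the least power of two that is at least $\log N$. Let $\lambda$ be the largest power of two that is at most $\gamma\sqrt{N/h}$, where $0<\gamma<1$ is a small constant. Since $\lambda>(\gamma/2)\log^{3/2}N$, the conditions of Lemma 12 on $\tau,\lambda,d$ hold for large $N$.

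That lemma gives binary trees with $O(\gamma^2N)$ nodes and depth at most $h/2+\log N+1\le h$. Fix $\gamma$ so that there are fewer than $N$ nodes. Since $d\lambda=\Omega(\sqrt{Nh})$, a sufficiently small $c$ ensures $n\le d\lambda/4$.

Pad the sample to exactly $N$ nodes with negative single-node documents labeled $\#$. At least one is added, and the perfect patterns do not change. Objective value zero means that a pattern matches exactly the positive documents or exactly the negative ones. The latter is impossible, because a pattern matching a padding document also matches every positive document. Hence the optimum is zero exactly when a perfect pattern exists.

Now, given a large $n$, choose the least $N$ beyond a fixed threshold such that $cE(N,h(N))\ge n$. Then $N=O(n^2)$. By minimality and the regularity of $h$,
$$E(N,h(N))\le2E(N-1,h(N-1))<2n/c.$$
An algorithm as in the theorem would therefore decide sparse instances in $O(2^{2\varepsilon n/c})+n^{O(1)}$ time. For $\varepsilon<c\delta/2$, this contradicts Lemma 2. □

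*Proof of Theorem 5.* For part 1, regard each nonempty input string $X$ as a document $\#(X)$. By Lemma 1, for a nonempty word $y$, the list of $\#(y)$ determines which continuations of $y$ are accepted. Theorem 1 with $h=2$ gives the upper bound.

For the lower bound, take the family $\mathcal C$ in the proof of Lemma 8. Give its members distinct binary identifiers $I_C$ of a common length $O(\log q)$, and let $\diamond$ be a sixth letter. Use the strings
$$\overline{Y_Cc_g^K}\ \diamond\ I_C\qquad(C\in\mathcal C).$$
A word $y\diamond I_C$ is accepted if and only if $y\preceq\overline{Y_Cc_g^K}$. By the proof of Lemma 8, any two of the $2^{q^3}$ words $\overline{W(\alpha)}$ are distinguished by a continuation, so they reach different states. The total length is $O(q^6/\log q)$, and we may take $q^3=\Theta(\sqrt{N\log N})$.

The upper bound in part 2 is elementary. Put $t=\sqrt{N\log N}$. If some string has length at most $t$, test all its subsequences. Otherwise there are fewer than $N/t$ strings, and the usual dynamic program has at most $(N+1)^{N/t}$ entries.

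The lower bound follows from Lemma 2 and part 2 of Lemma 9, since $N=O(n^2/\log n)$ implies $\sqrt{N\log N}=O(n)$. □

## 5 Conclusion

We determined the maximum number of rightmost occurrence lists, up to a constant factor in the exponent, for every depth bound $2\le h\le N$. The count gives an exact algorithm for optimized pattern discovery without a bound on pattern size. Under ETH, its running time is optimal in the same sense for the depth bounds covered by Theorem 4.

Two questions remain open. For $h$ of larger order than $N/\log^3N$, the count is tight, but we have no matching lower bound on running time. Also, Merge-OPTT stores every key that it encounters, and we do not know whether the same time bound can be achieved in polynomial space.

## References

1. K. Abe, S. Kawasoe, T. Asai, H. Arimura, and S. Arikawa. Optimized substructure discovery for semi-structured data. Technical Report DOI-TR 206, Kyushu University, 2002.
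2. A. Abboud, A. Backurs, and V. Vassilevska Williams. Quadratic-time hardness of LCS and other sequence similarity measures. arXiv:1501.07053, 2015.
3. A. Abboud, A. Backurs, T. D. Hansen, V. Vassilevska Williams, and O. Zamir. Subtree isomorphism revisited. In *Proc. SODA*, 2016.
4. T. Asai, K. Abe, S. Kawasoe, H. Arimura, H. Sakamoto, and S. Arikawa. Efficient substructure discovery from large semi-structured data. In *Proc. SDM*, 2002.
5. R. A. Baeza-Yates. Searching subsequences. *Theoretical Computer Science*, 78, 1991.
6. M. Crochemore and Z. Troníček. On the size of DASG for multiple texts. In *Proc. SPIRE*, 2002. (Earlier lower bounds, improved in [15].)
7. A. Blumer, J. Blumer, D. Haussler, R. McConnell, and A. Ehrenfeucht. Complete inverted files for efficient text retrieval and analysis. *Journal of the ACM*, 34, 1987.
8. M. Bonamy, Ł. Kowalik, M. Pilipczuk, A. Socała, and M. Wrochna. Tight lower bounds for the complexity of multicoloring. In *Proc. ESA*, 2017. arXiv:1607.03432.
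9. H. Hoshino, A. Shinohara, M. Takeda, and S. Arikawa. Online construction of subsequence automata for multiple texts. In *Proc. SPIRE*, 2000.
10. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.
11. T. Jiang and M. Li. On the complexity of learning strings and sequences. *Theoretical Computer Science*, 119, 1993.
12. B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8, 1965.
13. D. Maier. The complexity of some problems on subsequences and supersequences. *Journal of the ACM*, 25, 1978.
14. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8, 1984.
15. Z. Troníček and A. Shinohara. The size of subsequence automaton. *Theoretical Computer Science*, 341:379–384, 2005.
16. X. Yan, J. Han, and R. Afshar. CloSpan: Mining closed sequential patterns in large datasets. In *Proc. SDM*, 2003.
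17. M. J. Zaki. Efficiently mining frequent trees in a forest. In *Proc. KDD*, 2002.
18. K. Komoto, K. Kurita, and H. Ono. The complexity of maximal and closed frequent tree mining on bounded height trees. arXiv:2602.03436, 2026.
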